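# A Short Proof that Variance-Scaled Reverse Diffusion Traverses the Distortion-Perception Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distortion-perception (DP) tradeoff limits how accurate and how realistic a reconstruction can be at the same time. Wang, Bi, Zhang and Yuan showed that, for a Gaussian posterior, scaling the variance of every reverse diffusion step by a factor $\lambda\in[0,1]$ traces out the optimal conditional tradeoff between mean square error and Wasserstein-2 distance. Their proof follows the mean and covariance through all the steps by induction and then solves a matrix optimization problem. We give a proof that needs neither computation. Because the sampler is affine, $\lambda$ only rescales its accumulated noise. At $\lambda=1$ it is the forward chain read backward, so one Gaussian conditioning determines its output for every $\lambda$. Optimality then follows from the triangle inequality in $L^2$. The argument allows singular covariances and gives the exact marginals after finitely many steps.

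## I. Introduction

A restoration algorithm is usually judged in two ways. Its output $\hat X$ should be close to the source $X$, and the distribution of $\hat X$ should be close to that of $X$. Blau and Michaeli [1] showed that these goals conflict. We consider the conditional form of their tradeoff. Given an observation $Y=\mathbf y$, the DP function for mean square error (MSE) and Wasserstein-2 distance is

$$
D(P)=\min_{q}\ \mathbb E\|X-\hat X\|^2\qquad\text{s.t.}\quad W_2(p,q)\le P. \tag{1}
$$

Here $p$ and $q$ are the laws of $X$ and $\hat X$ given $\mathbf y$. The two vectors are independent given $\mathbf y$, since $X-Y-\hat X$ is a Markov chain.

Wang, Bi, Zhang and Yuan [2] introduced a reverse diffusion whose transition covariances are multiplied by $\lambda$. Their main result [2, Theorem 2] evaluates (1) for Gaussian $p$ and shows that this sampler attains the whole curve. Its proof has two parts. The first finds the marginals of the sampler [2, Theorem 1] by computing two steps explicitly and then running inductions on the mean and the covariance. The second reduces (1) to Gaussian $q$ by Gelbrich's inequality, solves matrix Karush-Kuhn-Tucker (KKT) conditions, and uses the formula for $W_2$ between Gaussians.

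Earlier work already shortens the second part. Freirich, Michaeli and Meir [3, Theorems 1 and 3] found the DP function of an arbitrary source using orthogonality, the triangle inequality for $W_2$, and interpolation along an optimal transport plan. Their result, applied to a constant observation, gives the value of (1). In lossy compression with a conditional perception measure, Salehkalaibar et al. [4, Theorem 3] showed that it suffices to add noise to the posterior mean. Neither paper says what a diffusion sampler outputs.

For the first part, the closest earlier result is due to Xue, Cai, Yuan and Gao [5]. They derived the unscaled transitions and found the endpoint of the noiseless recursion, which is the case $\lambda=0$. Pierret and Galerne [6] solved the standard continuous-time reverse dynamics for Gaussian data. Later Gaussian optimality theorems [7], [8] concern deterministic samplers and the unconditional tradeoff. To our knowledge, the simplest available proof of the theorem of [2] therefore combines [3] with the inductions of [2].

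This paper replaces those inductions with a time-reversal argument. The contributions are as follows.

- We show that any number of variance-scaled steps amounts to a single variance-scaled step. One elementary conditioning formula describes both a transition of the sampler and its whole run. No moment recursion is solved, and no product or sum over the steps is evaluated.
- We deduce the full theorem of [2] in a self-contained way. The lower bound and the interpolation are the ideas of [3]. In the conditional setting they need only the $L^2$ norm and the definition of $W_2$.
- We obtain exact marginals for a finite number of steps. They show that the covariance printed in [2, Theorem 1] holds up to a vanishing error, which does not affect the optimality theorem.

**Notations:** The observation $\mathbf y$ is fixed, and all laws and expectations are conditional on it. The posterior $p$ on $\mathbb R^d$ has mean $\boldsymbol\mu$ and covariance $\mathbf\Sigma$, possibly singular, and $s=\sqrt{\operatorname{Tr}\mathbf\Sigma}$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $a_+=\max(a,0)$. By definition, $W_2(p,q)$ is the infimum of $\|X'-X''\|_{L^2}$ over all couplings of $X'\sim p$ and $X''\sim q$.

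## II. Backgrounds

### A. Forward diffusion

Take a schedule $\beta_1,\dots,\beta_T\in[0,1)$, and put $\alpha_k=1-\beta_k$, $\bar\alpha_k=\alpha_1\cdots\alpha_k$ and $\bar\alpha_0=1$. The variance preserving diffusion is the Markov chain

$$
X_0\sim p,\qquad X_{k+1}=\sqrt{\alpha_{k+1}}\,X_k+\sqrt{\beta_{k+1}}\,N_{k+1},
$$

driven by independent standard Gaussian vectors. The mean and covariance of $X_k$ are

$$
\boldsymbol\mu_k=\sqrt{\bar\alpha_k}\,\boldsymbol\mu,\qquad \mathbf\Sigma_k=(1-\bar\alpha_k)\mathbf I+\bar\alpha_k\mathbf\Sigma .
$$

The matrices $\mathbf\Sigma_k$ commute. We assume that $\mathbf\Sigma_1,\dots,\mathbf\Sigma_T$ are invertible, as the definition of the sampler requires. This is automatic when $\beta_1>0$.

### B. Variance-scaled reverse process

The sampler of [2] starts from $Z_T\sim\mathcal N(\mathbf 0,\mathbf I)$ and, for $k=T-1,\dots,0$, sets

$$
Z_k=\mathbf U_kZ_{k+1}+\mathbf V_k\boldsymbol\mu+\sqrt\lambda\,G_k. \tag{2}
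$$

The vectors $G_k\sim\mathcal N(\mathbf 0,\mathbf C_k)$ are independent of each other and of $Z_T$, and

$$
\mathbf U_k=\sqrt{\alpha_{k+1}}\,\mathbf\Sigma_k\mathbf\Sigma_{k+1}^{-1},\qquad
\mathbf V_k=\beta_{k+1}\sqrt{\bar\alpha_k}\,\mathbf\Sigma_{k+1}^{-1},\qquad
\mathbf C_k=\beta_{k+1}\mathbf\Sigma_k\mathbf\Sigma_{k+1}^{-1}. \tag{3}
$$

This is the process in [2, Eqs. (7)–(10)], with $\mathbf C_k$ rewritten using $\mathbf\Sigma_{k+1}=\alpha_{k+1}\mathbf\Sigma_k+\beta_{k+1}\mathbf I$. The reconstruction is $\hat X=Z_0$.

As in [2], achievability refers to the limit $\bar\alpha_T\to0$. In this limit $p$ is fixed, while $T$ and the schedule may vary arbitrarily.

## III. Optimality of Scaled Reverse Diffusion

This section states the law of the sampler and then the optimality theorem. The two theorems are numbered as their counterparts in [2].

### A. Reverse mean and variance

**Theorem 1.** *Let $p$ have finite second moments, let $0\le\lambda\le1$ and $0\le k<T$, and put $\rho_k=\alpha_{k+1}\cdots\alpha_T$. Given $Z_T=\mathbf x$, the law of $Z_k$ is*

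$$
\mathcal N\Big(\sqrt{\rho_k}\,\mathbf\Sigma_k\mathbf\Sigma_T^{-1}\mathbf x+(1-\rho_k)\mathbf\Sigma_T^{-1}\boldsymbol\mu_k,\ \ \lambda(1-\rho_k)\mathbf\Sigma_k\mathbf\Sigma_T^{-1}\Big). \tag{4}
$$

*Hence the start $Z_T\sim\mathcal N(\mathbf 0,\mathbf I)$ gives $Z_k\sim\mathcal N(\boldsymbol\mu_k^\lambda,\mathbf\Sigma_k^\lambda)$, where*

$$
\boldsymbol\mu_k^\lambda=(1-\rho_k)\mathbf\Sigma_T^{-1}\boldsymbol\mu_k,\qquad
\mathbf\Sigma_k^\lambda=\lambda(1-\rho_k)\mathbf\Sigma_k\mathbf\Sigma_T^{-1}+\rho_k\mathbf\Sigma_k^2\mathbf\Sigma_T^{-2}. \tag{5}
$$

*As $\bar\alpha_T\to0$, we have $\boldsymbol\mu_0^\lambda\to\boldsymbol\mu$ and $\mathbf\Sigma_0^\lambda\to\lambda\mathbf\Sigma$.*

*Proof:* The proof is in Appendix B. ∎

Formula (4) has the form of one step of (2)–(3), taken directly from time $T$ to time $k$. The intermediate noise levels play no role.

**Remark 1.** The mean in (5) and both limits agree with [2, Theorem 1]. The covariance printed there is

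$$
\lambda\mathbf\Sigma_k+(1-\lambda)\rho_k\mathbf\Sigma_k^2\mathbf\Sigma_{T-1}^{-1}. \tag{6}
$$

Its derivation already lets $\bar\alpha_T\to0$ in the first step, and Section III-C shows that (6) is not exact in general. It differs from the covariance in (5) by $O(\bar\alpha_T)$, uniformly in $k$ and $\lambda$. Appendix D checks this estimate, which the main proof does not use.

### B. DP tradeoff for a Gaussian posterior

**Theorem 2.** *For every posterior $p$ with finite second moments and every $P\ge0$,*

$$
D(P)=\operatorname{Tr}\mathbf\Sigma+\Big(\sqrt{\operatorname{Tr}\mathbf\Sigma}-P\Big)_+^2. \tag{7}
$$

*If $p=\mathcal N(\boldsymbol\mu,\mathbf\Sigma)$, the sampler (2) achieves this tradeoff as $\lambda$ ranges over $[0,1]$. Precisely, let $P_\lambda=(1-\sqrt\lambda)s$. As $\bar\alpha_T\to0$, the law of $Z_0$ converges to $\mathcal N(\boldsymbol\mu,\lambda\mathbf\Sigma)$, which is a minimizer of (1) at $P=P_\lambda$. Moreover,*

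$$
W_2\big(p,\operatorname{Law}(Z_0)\big)\to P_\lambda,\qquad \mathbb E\|X-Z_0\|^2\to(1+\lambda)s^2=D(P_\lambda).
$$

*The limit law for $\lambda=0$ is also a minimizer for every $P>s$.*

*Proof:* The proof is in Appendix C. ∎

**Remark 2.** The limit is needed only because of the initialization. If the sampler starts from $Z_T\sim\mathcal N(\boldsymbol\mu_T,\lambda\mathbf\Sigma_T)$, then (4) and $\mathbf\Sigma_T=\bar\alpha_T\mathbf\Sigma+(1-\bar\alpha_T)\mathbf I$ give $Z_0\sim\mathcal N(\boldsymbol\mu,\lambda\mathbf\Sigma)$ exactly, for every $T$.

### C. An illustrative example

Take $p=\mathcal N(0,2)$, $T=2$, $\beta_1=1/4$ and $\beta_2=1/3$. Then $\rho_0=1/2$ and $\Sigma_2=3/2$, so (5) gives the output variance $8/9+2\lambda/3$.

This can be confirmed from the recursion. By (3), $U_1^2=49/54$, $C_1=7/18$, $U_0^2=48/49$ and $C_0=2/7$. Therefore

$$
U_0^2\,(U_1^2+\lambda C_1)+\lambda C_0=\frac89+\frac{2\lambda}{3}.
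$$

At $\lambda=1$ the variance is $14/9$, whereas (6) equals $2$. No $\lambda\in[0,1]$ reaches $P=0$ in this example. Thus the limit in Theorem 2 cannot be dropped for the standard Gaussian start.

## IV. Conclusions

We reproved the optimality of variance-scaled reverse diffusion for Gaussian posteriors. The proof rests on the fact that scaling the noise in every step of an affine recursion scales the total noise by the same factor. Time reversal identifies that total noise at $\lambda=1$. In the limit, the output is distributed as a posterior sample contracted toward the posterior mean by the factor $\sqrt\lambda$, and this contraction attains equality in the triangle inequality that bounds the tradeoff.

## Appendix A: Reverse Posterior of a Gaussian Chain

The following is standard Gaussian conditioning (cf. [9, Section 2.3]). We include its proof, which also covers singular $\mathbf\Sigma$.

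**Lemma 3.** *Let $X_0\sim\mathcal N(\boldsymbol\mu,\mathbf\Sigma)$, let $0\le k<l\le T$, and put $\rho=\alpha_{k+1}\cdots\alpha_l$. Given $X_l=\mathbf x$, the law of $X_k$ is*

$$
\mathcal N\Big(\sqrt\rho\,\mathbf\Sigma_k\mathbf\Sigma_l^{-1}\mathbf x+(1-\rho)\mathbf\Sigma_l^{-1}\boldsymbol\mu_k,\ \ (1-\rho)\mathbf\Sigma_k\mathbf\Sigma_l^{-1}\Big). \tag{8}
$$

*Proof:* We have $X_l=\sqrt\rho\,X_k+\sqrt{1-\rho}\,N$, with $N$ standard Gaussian and independent of $X_k$. Put $\mathbf A=\sqrt\rho\,\mathbf\Sigma_k\mathbf\Sigma_l^{-1}$ and $R=X_k-\mathbf AX_l$. Then $\operatorname{Cov}[R,X_l]=\sqrt\rho\,\mathbf\Sigma_k-\mathbf A\mathbf\Sigma_l=\mathbf 0$, so the jointly Gaussian vectors $R$ and $X_l$ are independent. Also,

$$
\mathbb E[R]=(\mathbf I-\sqrt\rho\,\mathbf A)\boldsymbol\mu_k,\qquad
\operatorname{Cov}[R]=\operatorname{Cov}[R,X_k]=(\mathbf I-\sqrt\rho\,\mathbf A)\mathbf\Sigma_k .
$$

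Finally, $\mathbf\Sigma_l=\rho\mathbf\Sigma_k+(1-\rho)\mathbf I$ gives $\mathbf I-\sqrt\rho\,\mathbf A=(1-\rho)\mathbf\Sigma_l^{-1}$. ∎

## Appendix B: Proof of Theorem 1

The sampler depends on $p$ only through $\boldsymbol\mu$ and $\mathbf\Sigma$, so we may take $p$ Gaussian. Since (2) is affine,

$$
Z_k=f(Z_T)+\sqrt\lambda\,G, \tag{9}
$$

where $f$ is an affine map and $G$ is a linear function of $G_k,\dots,G_{T-1}$. Thus $G$ is a centered Gaussian vector independent of $Z_T$. Neither $f$ nor $G$ depends on $\lambda$ or on the law of $Z_T$.

To identify them, choose $\lambda=1$ and give $Z_T$ the law of $X_T$. A Markov chain read backward is a Markov chain. The backward transitions of $X_0,\dots,X_T$ are given by (8) for consecutive indices, and these are exactly the transitions (2)–(3) with $\lambda=1$. So $(Z_k,Z_T)$ has the law of $(X_k,X_T)$.

It follows that $\mathcal N(f(\mathbf x),\operatorname{Cov}[G])$ is the law (8) with $l=T$. This holds for almost every $\mathbf x$, because $X_T$ has a positive density, and then for all $\mathbf x$ by continuity. Substituting in (9) proves (4) for every $\lambda$.

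Taking $Z_T\sim\mathcal N(\mathbf 0,\mathbf I)$ in (4) gives (5). The limits follow from $\rho_0=\bar\alpha_T\to0$ and $\mathbf\Sigma_T\to\mathbf I$. ∎

## Appendix C: Proof of Theorem 2

*Optimality:* Let $\hat X\sim q$ and $r=\|\hat X-\boldsymbol\mu\|_{L^2}$, which is finite whenever $W_2(p,q)$ is. Then

$$
\mathbb E\|X-\hat X\|^2=s^2+r^2,\qquad W_2(p,q)\ge s-r. \tag{10}
$$

The equality holds because $X-\boldsymbol\mu$ is centered and independent of $\hat X$. The inequality holds because every coupling of $X'\sim p$ and $X''\sim q$ satisfies $s=\|X'-\boldsymbol\mu\|_{L^2}\le\|X'-X''\|_{L^2}+r$. A feasible $q$ therefore has $r\ge(s-P)_+$, and its MSE is at least $s^2+(s-P)_+^2$.

*Achievability:* Let $X'\sim p$, and let $q_\lambda$ be the law of $\boldsymbol\mu+\sqrt\lambda\,(X'-\boldsymbol\mu)$. Coupling this vector with $X'$ shows that $W_2(p,q_\lambda)\le P_\lambda$. For $q_\lambda$ we have $r=\sqrt\lambda\,s=s-P_\lambda$, so by (10) it meets the lower bound at $P=P_\lambda$. The values $P_\lambda$ fill $[0,s]$, and $q_0$ also meets the bound for $P>s$. This proves (7).

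If $p$ is Gaussian, then $q_\lambda=\mathcal N(\boldsymbol\mu,\lambda\mathbf\Sigma)$, which is the limit law of $Z_0$ by Theorem 1. To see that both criteria converge, take one standard Gaussian vector $N$ and couple $p$ with the law of $Z_0$ by

$$
X'=\boldsymbol\mu+\mathbf\Sigma^{1/2}N,\qquad Z'=\boldsymbol\mu_0^\lambda+(\mathbf\Sigma_0^\lambda)^{1/2}N .
$$

By Theorem 1 and continuity of the square root, $Z'\to\boldsymbol\mu+\sqrt\lambda\,(X'-\boldsymbol\mu)$ in $L^2$. For $q=\operatorname{Law}(Z_0)$ we thus have $r\to\sqrt\lambda\,s$, so the MSE in (10) tends to $(1+\lambda)s^2$. Both ends of $s-r\le W_2(p,q)\le\|X'-Z'\|_{L^2}$ tend to $P_\lambda$. ∎

## Appendix D: Derivation for Remark 1

Since $(1-\rho_k)\mathbf I=\mathbf\Sigma_T-\rho_k\mathbf\Sigma_k$, the covariance in (5) minus the matrix (6) equals

$$
\rho_k\mathbf\Sigma_k^2\Big[(\mathbf\Sigma_T^{-2}-\mathbf I)-\lambda(\mathbf\Sigma_T^{-1}-\mathbf I)\Big]-(1-\lambda)\,\rho_k\bar\alpha_{T-1}\,\mathbf\Sigma_k^2\mathbf\Sigma_{T-1}^{-1}(\mathbf I-\mathbf\Sigma).
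$$

Each eigenvalue of $\mathbf\Sigma_k$ moves monotonically toward $1$ as $k$ grows. Hence $\mathbf\Sigma_k$ and $\mathbf\Sigma_k\mathbf\Sigma_{T-1}^{-1}$ have operator norm at most $\max(1,\|\mathbf\Sigma\|)$ for $k<T$. The first term is $O(\bar\alpha_T)$ because $\mathbf\Sigma_T=\mathbf I+O(\bar\alpha_T)$. The second is $O(\bar\alpha_T)$ because $\rho_k\bar\alpha_{T-1}\le\bar\alpha_T$. The constants depend only on $\mathbf\Sigma$.
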